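# Peer counting by collisions: a short analysis of Sample&Collide

Claude

*Autonomous unpublished manuscript*

**Abstract** The Sample&Collide method of Massoulié, Le Merrer, Kermarrec and Ganesh estimates the number $N$ of peers in an overlay from the number $C_\ell$ of samples needed to see $\ell$ repetitions. Their main result concerns independent uniform samples, with $\ell$ fixed and $N\to\infty$. It says that $C_\ell^2/2N$ tends to a gamma law, together with all positive moments, and that the maximum likelihood estimate has limiting relative mean square error $1/\ell$. It also says that no unbiased function of the collision times does better in the limit.

We derive all three statements from one observation: the probabilities describing a *later* collision add up to one. This gives exact moment identities, and the only asymptotic computation left is that of a sum of powers of integers. The proof needs no coupling, tail bound or Fisher information.

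We also give a short proof of the same authors' variance bounds for the Random Tour method on a connected graph.

## 1 Introduction

A peer in an overlay network sees only its neighbours, yet many protocols need to know roughly how large the network is. Massoulié, Le Merrer, Kermarrec and Ganesh [12] proposed two random walk methods for finding out. *Random Tour* accumulates a counter along a walk until the walk returns to its origin. *Sample&Collide* draws peers at random until $\ell$ of the draws have repeated an earlier one.

No statement in [12] is labelled a theorem. We take its main theorem to be the analysis of Sample&Collide, the method recommended there for large systems and the subject of the journal version [8]. This analysis consists of a limit law (Proposition 3 of [12]), the error of the maximum likelihood estimate (Corollary 1), and a matching lower bound for unbiased estimates (Lemma 2). All three assume independent uniform samples, a fixed $\ell$, and $N\to\infty$. We prove them in full under the same assumptions.

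The idea is to compare different values of $\ell$. Up to a factor $N^{-p}$, the law of the number of distinct peers at collision $\ell+p$ is the law at collision $\ell$ multiplied by a weight that does not involve $N$. That weight therefore has mean exactly $N^p$. It also grows like a power of its argument, so it determines the limiting $p$-th moment. For $p=1$ it is the only unbiased estimate based on $C_\ell$, which settles the lower bound.

Section 2 discusses earlier work. Section 3 contains the theorem and its complete proof. Section 4, which is independent of it, treats Random Tour, and Section 5 concludes.

## 2 Related Work

Earlier work falls into two groups, according to whether it approximates the collision process or computes with its exact law.

### 2.1 Approximation techniques

The proof in [12] has three separate parts. Weak convergence comes from an induction on approximate conditional laws of the gaps between collisions. Moments come from stochastic domination and an exponential moment bound. The lower bound comes from the Cramér–Rao inequality, with $N$ treated as a continuous parameter and the Fisher information estimated by truncation.

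Arratia, Garibaldi and Kilian [2, Corollaries 5 and 11] give another proof of the limit law and of moment convergence. They embed the collisions in a Poisson process, bound the error of the embedding, and prove a separate tail estimate. Their results also cover growing $\ell$, which we do not consider.

Both proofs approximate probabilities that depend on $N$, and must then control the tails uniformly in $N$. The proof below needs neither step.

### 2.2 Exact techniques

The same stopping rule was studied in capture–recapture statistics by Goodman [9], Darroch [7] and Samuel [13]. The exact law, the minimum variance unbiased estimate and the chi-square form of the limit law go back to Goodman. Unbiased estimation by ratios of combinatorial coefficients is developed further by Berg [3]. Identity (4) below, written with Stirling numbers, also belongs to Knuth's calculus of $Q$-functions [11]. These attributions are from memory and have not been checked against the full texts.

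We therefore claim no novelty for the exact formulas or for the uniqueness of the unbiased estimate. Our contribution is to deduce the whole theorem from them through Lemma 1. The elementary bounds (7) on the maximum likelihood estimate are those of [12], and we reprove them.

## 3 The Sample&Collide method

### 3.1 Estimation procedure

Peers are drawn independently and uniformly from a set of size $N$. A draw is a *collision* if its outcome has appeared before. Let $C_\ell$ be the index of the $\ell$-th collision. The number of distinct peers seen by then is
$$D_\ell=C_\ell-\ell\in\{1,\dots,N\}.$$

Write $(N)_k=N(N-1)\cdots(N-k+1)$. For $1\le k_1\le\dots\le k_\ell=k$,
$$\mathbf P_N(D_1=k_1,\dots,D_\ell=k_\ell)=\frac{(N)_k}{N^{k+\ell}}\;k_1\cdots k_\ell. \tag{1}$$
Indeed, the event specifies which of the first $k+\ell$ draws are collisions. There are $(N)_k$ choices for the new peers, and $k_j$ choices for the $j$-th collision.

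When $D_\ell=k\ge2$, the maximum likelihood estimate $\widehat N$ of [12] maximises $(x)_k\,x^{-k-\ell}$ over real $x>k-1$. Taking the logarithmic derivative shows that it is the unique root in this range of
$$\sum_{i=0}^{k-1}\frac{i}{x-i}=\ell. \tag{2}$$
When $k=1$ there is no root, and $\widehat N$ may be given any fixed value.

### 3.2 Accuracy/Complexity trade-off

Let $G_\ell$ be a sum of $\ell$ independent exponential variables of mean 1. Its integer moments are
$$m_p=\mathbf E[G_\ell^p]=\ell(\ell+1)\cdots(\ell+p-1).$$

**Theorem 1** *Assume independent uniform samples, fix $\ell\ge1$, and let $N\to\infty$.*

*(a) $C_\ell^2/2N$ converges in distribution to $G_\ell$, and $\mathbf E_N[(C_\ell^2/2N)^p]\to\mathbf E[G_\ell^p]$ for every real $p>0$.*

*(b) The maximum likelihood estimate satisfies $N^{-2}\,\mathbf E_N(\widehat N-N)^2\to1/\ell$.*

*(c) If a function $\tilde N$ of $(C_1,\dots,C_\ell)$ satisfies $\mathbf E_N\tilde N=N$ for all $N\ge1$, then $\liminf N^{-2}\,\mathrm{Var}_N(\tilde N)\ge1/\ell$.*

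Each part follows from the next lemma. Throughout, $f$ and $g$ are real functions on the positive integers that do not depend on $N$, and $\sim$ means that the ratio tends to 1 as $k\to\infty$.

**Lemma 1** *Let $p\ge1$ be an integer. If $g(k)\sim(k^2/2)^p$, then $N^{-p}\,\mathbf E_N\,g(D_\ell)\to m_p$.*

**Proof:** Summing (1) over $k_1,\dots,k_{\ell-1}$ gives
$$\mathbf P_N(D_\ell=k)=\frac{(N)_k}{N^{k+\ell}}\,w_\ell(k),\qquad w_1(k)=k,\quad w_{\ell+1}(k)=k\sum_{j=1}^k w_\ell(j). \tag{3}$$
Put $u_p(k)=w_{\ell+p}(k)/w_\ell(k)>0$. Applying (3) to $\ell$ and to $\ell+p$, we get
$$\mathbf E_N\,u_p(D_\ell)=N^p\sum_k\mathbf P_N(D_{\ell+p}=k)=N^p. \tag{4}$$

Since $\sum_{j\le k}j^{2\ell-1}\sim k^{2\ell}/2\ell$, induction on $\ell$ in (3) yields
$$w_\ell(k)\sim\frac{k\,(k^2/2)^{\ell-1}}{(\ell-1)!},\qquad\text{hence}\qquad m_p\,u_p(k)\sim(k^2/2)^p\sim g(k). \tag{5}$$
So for each $\epsilon>0$ there is a constant $K$, independent of $N$, such that $|g(k)-m_pu_p(k)|\le\epsilon\,u_p(k)+K$ for all $k$. By (4),
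$$\bigl|N^{-p}\,\mathbf E_N\,g(D_\ell)-m_p\bigr|\le\epsilon+KN^{-p}.$$
Let $N\to\infty$, and then $\epsilon\to0$. □

For part (a) only, we use the textbook method of moments [4, Theorems 30.1 and 30.2, and the corollary to Theorem 25.12]. Suppose that $Z_N,Z\ge0$, that $\mathbf E e^{\theta Z}<\infty$ for some $\theta>0$, and that $\mathbf EZ_N^p\to\mathbf EZ^p$ for every integer $p\ge1$. Then $Z_N\to Z$ in distribution, and $\mathbf EZ_N^p\to\mathbf EZ^p$ for every real $p>0$.

**Proof of Theorem 1:** (a) Lemma 1 with $g(k)=((k+\ell)^2/2)^p$ gives convergence of every integer moment. Since $\mathbf Ee^{G_\ell/2}=2^\ell$, the method of moments applies.

(b) Suppose that $f(k)\sim k^2/2\ell$. Lemma 1, applied to $\ell f$ and to $(\ell f)^2$, shows that the first two moments of $f(D_\ell)/N$ tend to $1$ and $1+1/\ell$. Thus
$$f(k)\sim\frac{k^2}{2\ell}\quad\Longrightarrow\quad \frac{\mathbf E_N(f(D_\ell)-N)^2}{N^2}\to\frac1\ell. \tag{6}$$
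The denominators in (2) lie between $x-k+1$ and $x$, and the numerators add up to $k(k-1)/2$. Hence, when $D_\ell=k\ge2$,
$$\frac{k(k-1)}{2\ell}\le\widehat N\le\frac{k(k-1)}{2\ell}+k-1. \tag{7}$$
So (6) applies to $\widehat N$.

(c) By (1), the conditional law of $(C_1,\dots,C_\ell)$ given $D_\ell=k$ is the same for all $N\ge k$. Hence $\mathbf E_N[\tilde N\mid D_\ell]=f(D_\ell)$ for some $f$ that does not depend on $N$. This estimate is unbiased, and its variance is at most that of $\tilde N$.

By (4), $u_1(D_\ell)$ is also unbiased. We claim that $f=u_1$. Otherwise, let $k$ be the least integer at which they differ, and take $N=k$. Then $D_\ell\le k$ and $\mathbf P_k(D_\ell=k)>0$, so the two estimates have different means, a contradiction.

Finally, $u_1(k)\sim k^2/2\ell$ by (5). So (6) gives $N^{-2}\,\mathrm{Var}_N f(D_\ell)\to1/\ell$. □

Taking $p=1/2$ in (a) gives the cost of the method: $\mathbf E_NC_\ell/\sqrt{2N}\to\mathbf E\sqrt{G_\ell}\le\sqrt\ell$. A relative mean square error of $1/\ell$ thus takes, asymptotically, at most $\sqrt{2\ell N}$ samples on average.

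*Remark 1* Statement (6) also covers the estimate $C_\ell^2/2\ell$ used in the simulations of [12], and $\widehat N$ rounded to an integer. For an unbiased function of $C_\ell$ alone, the proof of (c) shows that the relative variance converges to exactly $1/\ell$.

*Remark 2* Part (c) remains true if $\tilde N$ is unbiased only for all sufficiently large $N$. This extension is proved in the Appendix.

## 4 The Random Tour method

The other estimate of [12] can also be analysed directly. Consider a connected undirected graph on $N\ge2$ nodes, with degrees $d_j$. Its Laplacian is
$$(Lh)(j)=\sum_{k\in A_j}\bigl(h(j)-h(k)\bigr),$$
where $A_j$ is the set of neighbours of $j$. Let $\lambda_2$ be the least positive eigenvalue of $L$.

Let $(Y_n)$ be the simple random walk started at node $i$, and let $T$ be its first return time to $i$. For a function $\phi$ on the nodes, the Random Tour estimate is
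$$\widehat\Phi=d_i\sum_{n=0}^{T-1}\frac{\phi(Y_n)}{d_{Y_n}}.$$

**Proposition 1** (Propositions 1 and 2 of [12]) *We have $\mathbf E\widehat\Phi=\sum_j\phi(j)$. When $\phi\equiv1$,*
$$N^2\bigl[2(1-1/N)^2-1\bigr]-Nd_i\le\mathrm{Var}(\widehat\Phi)\le\frac{2d_iN^2}{\lambda_2}.$$

The proof is in the Appendix. It expresses the variance through one value of the quadratic form of $L$, and bounds that value on both sides. Such arguments are standard for reversible chains [1]. Here they replace the Palm calculus and the imported hitting time inequalities used in [12].

## 5 Conclusion

For uniform samples and fixed $\ell$, the limit law, the accuracy and the optimality of Sample&Collide among unbiased functions of the collision times all follow from identity (4). The system size enters that identity only through the exact factor $N^p$. All asymptotic work can therefore be done on sequences that do not depend on $N$, and no uniform tail estimate is needed.

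## 6 Appendix

Neither proof below is needed for Theorem 1.

### 6.1 Proof of Remark 2

We use the argument of Hammersley [6] and of Chapman and Robbins [5]. Write $C=C_\ell$. By (1), for $N\ge2$ the law of the collision times under $\mathbf P_{N-1}$ has density
$$R=\Bigl(1-\frac{C-\ell}{N}\Bigr)\Bigl(1-\frac1N\Bigr)^{-C}$$
with respect to their law under $\mathbf P_N$. Unbiasedness at $N$ and $N-1$ gives $\mathbf E_N[(\tilde N-N)(1-R)]=1$. By Cauchy–Schwarz,
$$\mathrm{Var}_N(\tilde N)\ge1/\mathbf E_N(1-R)^2.$$

Since $C\le N+\ell$, Taylor's formula gives
$$\Bigl(1-\frac1N\Bigr)^{-C}=1+\frac CN+\frac{C(C+1)}{2N^2}+O\Bigl(\frac{C^3}{N^3}\Bigr),$$
with a constant that depends only on $\ell$. Multiplying out,
$$N(1-R)=\frac{C^2}{2N}-\ell+O\Bigl(\frac CN+\frac{C^3}{N^2}\Bigr).$$
By Theorem 1(a), the error term tends to zero in mean square, and $N^2\,\mathbf E_N(1-R)^2\to\mathbf E(G_\ell-\ell)^2=\ell$. □

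### 6.2 Proof of Proposition 1

The graph is finite and connected, so $T$ has finite moments. The mean follows from the usual excursion argument [10, Section 1.7]. Let $d_jv(j)$ be the expected number of visits to $j$ at times $0,\dots,T-1$. Since $Y_0=Y_T$, we may count at times $1,\dots,T$ instead, which gives $d_jv(j)=\sum_{k\in A_j}v(k)$. Thus $Lv=0$, so $v$ is constant and equal to $v(i)=1/d_i$. Hence, for every $\phi$,
$$d_i\,\mathbf E\sum_{n<T}\frac{\phi(Y_n)}{d_{Y_n}}=\sum_j\phi(j). \tag{8}$$

Now put $a_n=1/d_{Y_n}$ and $\tau=\sum_{n<T}a_n$, so that $\widehat\Phi=d_i\tau$ when $\phi\equiv1$. Let $h(j)$ be the expected sum of the $a_n$ before the first visit to $i$, for a walk started at $j$. In particular $h(i)=0$.

Conditioning on the first step gives $(Lh)(j)=1$ for $j\ne i$. The entries of $Lh$ add up to zero, so $(Lh)(i)=1-N$, that is, $\sum_{k\in A_i}h(k)=N-1$. Put
$$H=\sum_jh(j)=\langle h,Lh\rangle=\sum_{\text{edges }\{j,k\}}\bigl(h(j)-h(k)\bigr)^2.$$
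For a lower bound, keep only the edges at $i$ and apply Cauchy–Schwarz. For an upper bound, expand $h$ in eigenvectors of $L$. This gives
$$\frac{(N-1)^2}{d_i}\le H\le\frac{\|Lh\|^2}{\lambda_2}=\frac{N(N-1)}{\lambda_2}. \tag{9}$$

Finally,
$$\tau^2=\sum_{n<T}a_n\Bigl(2\sum_{m=n}^{T-1}a_m-a_n\Bigr).$$
On $\{n<T\}$, the inner sum has conditional mean $r(Y_n)$ given $Y_0,\dots,Y_n$, where $r(j)=h(j)$ for $j\neq i$ and $r(i)=\mathbf E\tau=N/d_i$. Applying (8) to the function $2r(j)-1/d_j$ yields
$$\mathrm{Var}(d_i\tau)=2d_iH+2N-d_i\sum_j\frac1{d_j}-N^2.$$
Both bounds now follow from (9), since $0\le\sum_j1/d_j\le N$ and $0\le2N\le N^2$. □
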